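# Jarzynski-adjusted Langevin EM Can Need Exponentially Many Particles When the Parameter Dimension Is Large

Claude

*Autonomous unpublished manuscript*

## Abstract

JALA-EM fits a latent variable model by gradient descent, estimating every gradient from one persistent cloud of $N$ Langevin particles with Jarzynski weights. Its published analysis gives a mean squared error of order $1/N$, regardless of the parameter dimension and of the Langevin step-size $h$. We show that no such guarantee is possible. For a fixed optimiser step-size $\gamma$ and small $h$, we construct a smooth model with latent dimension of order $\gamma/h$, a nearly quadratic objective and nearly Gaussian posteriors. Started at the optimum with $N\le e^{c\gamma/h}$ particles, under any unbiased resampling rule, JALA-EM spends in expectation at least a seventh of every window of order $1/h$ iterations at a constant distance from the optimum. The parameter dimension is very large, but for a prescribed run of $K$ iterations it can be reduced to $K^2e^{O(\gamma/h)}$. Conversely, consider smooth models with a strongly convex objective, strongly log-concave posteriors, a bounded centred score and latent dimension at most $1/h$. With multinomial resampling at every step, $e^{O(h^{-1}\log(1/h))}$ particles give a small long-run error in every parameter dimension. For this algorithm and class, the worst-case exponent is thus determined up to a logarithmic factor.

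## 1 Introduction

Let $p_\theta(x,y)$ be a latent variable model, with parameter $\theta\in\mathbb R^{d_\theta}$, latent variable $x\in\mathbb R^{d_x}$ and fixed data $y$. Maximum marginal likelihood estimation (MMLE) is the problem of finding
$$\theta_\star\in\arg\min_\theta V(\theta),\qquad V(\theta)=-\log\int p_\theta(x,y)\,\mathrm dx. \tag{1}$$
The gradient of $V$ is a posterior expectation. Particle methods avoid a new simulation for each gradient by moving one particle system together with the parameter (Kuntz et al., 2023; Akyildiz et al., 2025). Their error bounds assume a convexity-type condition in $(\theta,x)$ jointly, and tie the two step-sizes together (Caprio et al., 2025).

Building on Carbone et al. (2023), Cuin et al. (2025) attach Jarzynski weights to the particles and obtain JALA-EM. Along a parameter path chosen in advance, these weights remove both the lag of the particles and the discretisation bias. The authors state an $O(1/N)$ error bound that requires convexity of $V$ only, together with moment conditions. Neither $d_\theta$ nor $h$ appears in it, and $\gamma$ may be held fixed. However, the parameter path is computed from the particles. Cuin et al. (2026) point out this dependence, analyse the recursion with exact expectations, and leave the finite-particle theory open.

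Gradient descent is known to overfit a *fixed* sample in high dimension (Amir et al., 2021; Sekhari et al., 2021; Schliserman et al., 2024; Burla and Livni, 2026). Those results do not settle the question here. The particles of JALA-EM are renewed every $O(1/h)$ iterations, and they are also reweighted and resampled. One might therefore expect any overfitting to be transient. We prove that it can be permanent.

**Contributions.**

- In Section 3.1, we give a lower bound that holds at all times and for every unbiased resampling rule. On a well-conditioned model of large parameter dimension, exponentially many particles in $\gamma/h$ leave an error of the same order as the one-particle bound.
- In Section 3.2, we give a time-uniform upper bound for the interacting algorithm that does not depend on $d_\theta$. It assumes multinomial resampling at every step, $d_x\le1/h$, and the regularity conditions A1–A3 below. For fixed $\gamma$, it matches the exponent of the lower bound up to a factor $\log(1/h)$.
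- In Section 4, we construct the hard model.

Appendix A compares the results with earlier work, and Appendix B contains the proofs.

## 2 Jarzynski-adjusted Langevin algorithm for MMLE

Write $U(\theta,x)=-\log p_\theta(x,y)$ and $W=U-V$, so that the posterior is $\pi_\theta=e^{-W(\theta,\cdot)}$. The *centred score* is $s=\nabla_\theta W$. Fisher's identity says that $\pi_\theta(s(\theta,\cdot))=0$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

JALA-EM starts from $N$ independent draws from $\pi_{\theta_0}$ with equal weights. Given the weighted cloud $\eta_k=\sum_iw_k^i\delta_{X_k^i}$, it sets
$$\begin{aligned}
\theta_{k+1}&=\theta_k-\gamma\,\eta_k\big(\nabla_\theta U(\theta_k,\cdot)\big),\\
X_{k+1}^i&=X_k^i-h\nabla_xU(\theta_k,X_k^i)+\sqrt{2h}\,\xi^i_{k+1},\\
w_{k+1}^i&\propto w_k^i\exp\Delta(\theta_k,\theta_{k+1};X_k^i,X_{k+1}^i).
\end{aligned}\tag{2}$$
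The $\xi_k^i$ are independent standard Gaussians. With $P=\nabla_xU(\theta,x)$ and $P'=\nabla_xU(\theta',x')$, the log-weight increment is
$$\Delta(\theta,\theta';x,x')=W(\theta,x)-W(\theta',x')+\tfrac12(x'-x)\cdot(P+P')+\tfrac h4\big(|P|^2-|P'|^2\big).$$
This is the increment of Cuin et al. (2025), up to a term common to all particles. If $\mathsf K_\theta$ is the transition density of the Langevin step, expanding the squares gives
$$\mathsf Q_{\theta,\theta'}(x,x'):=\mathsf K_\theta(x,x')\,e^{\Delta}=\frac{\pi_{\theta'}(x')\,\mathsf K_{\theta'}(x',x)}{\pi_\theta(x)}.\tag{3}$$

Denote the cloud produced by (2) by $\eta_{k+1}^-$. An optional resampling step then gives $\eta_{k+1}$. An *unbiased resampling rule* decides whether to resample from the past positions and weights. When it does, particle $i$ receives a number of offspring with conditional mean $Nw^i_{k+1}$, and the $N$ offspring get equal weights. This covers resampling never, always, or below an effective sample size threshold, with multinomial, stratified or systematic selection.

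## 3 Nonasymptotic bounds for JALA-EM

Fix $\Lambda\ge2$. We consider models that satisfy the following conditions.

**A1.** $U$ is $C^2$, with $\|\nabla^2U\|\le\Lambda$ and $\nabla_x^2U\succeq\Lambda^{-1}I$.

**A2.** $V$ is $C^2$, with $\Lambda^{-1}I\preceq\nabla^2V\preceq2I$.

**A3.** $|s(\theta,x)|\le\Lambda$ for all $(\theta,x)$.

Under A2, the step-size condition of Cuin et al. (2025) is met by $\gamma\le1/8$, which we assume throughout. Their bound on $\nabla_\theta U$ cannot hold globally when $V$ is strongly convex, so A3 bounds only the centred part. A1 is an additional assumption, which makes the lower bound stronger.

### 3.1 A lower bound at all times

**Theorem 1.** *There are absolute constants $\Lambda_0,m_0,C,c_0,c_1,c_2>0$ with the following property. Let $\gamma\in(0,1/8]$, $h>0$ and $m\in\mathbb N$ satisfy*
$$m_0\le m\le c_1\gamma/h,\qquad \gamma\ge e^{-c_2m}.$$
*Put $\varepsilon^2=hm/\gamma$ and $T=\lceil c_0/h\rceil$. Then there is a model with $d_x=m$, satisfying A1–A3 with $\Lambda=\Lambda_0$, for which the following hold.*

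1. *The eigenvalues of $\nabla^2V$ and of $\nabla_x^2U$ lie in $[0.9,1.1]$ everywhere, $\pi_{\theta_\star}$ is the standard Gaussian, and $|s|\le C\varepsilon$.*
2. *Start JALA-EM at $\theta_0=\theta_\star$. For every $N\le e^{c_2m}$, every unbiased resampling rule and every $k\ge2$,*
$$\frac1T\sum_{l=k}^{k+T-1}\mathbb P\big(|\theta_l-\theta_\star|>\varepsilon\big)\ge\frac17.\tag{4}$$

*If $N$, the resampling rule and a horizon $K$ are given in advance, there is such a model with $d_\theta\le K^2e^{Cm}$ for which (4) holds whenever $k+T-1\le K$.*

The proof is in Appendix B.2.

**Remark 1.** Take $m=\lfloor c_1\gamma/h\rfloor$. Then $\varepsilon$ is of constant order, and the time-averaged mean squared error stays above $\varepsilon^2/7$ forever. The model that achieves this at all times has a parameter dimension doubly exponential in $m$. The finite-horizon model has dimension $K^2N^{O(1)}$ when $\log N\asymp m$.

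**Remark 2.** Theorem 2 of Cuin et al. (2025) would give an error $O(C_w\varepsilon^2/N)$ here, where $C_w$ is the supremum over time of the normalised second moment of the weights. Indeed, the iterates stay in a ball on which $|\nabla_\theta U|=O(\varepsilon)$.

The constant $C_w$ does not explain the discrepancy. Along the exact gradient path $\theta_k\equiv\theta_\star$, the log-weight telescopes to $\frac h4(|X_0|^2-|X_k|^2)$. Hence $C_w\le(1-h)^{-m/2}\le1.1$ on that path. Moreover, (4) holds when one resamples at every step, so that every gradient is computed with equal weights.

### 3.2 An upper bound in every parameter dimension

**Theorem 2.** *Assume A1–A3, $\gamma\le1/8$, $|\theta_0-\theta_\star|\le1$ and $d_x\le1/h$, and use multinomial resampling at every step. There are $h_0,c,C>0$, depending only on $\Lambda$, such that for $h\le h_0$ and $k\ge\log N$,*
$$\mathbb E|\theta_k-\theta_\star|^2\le C\Big[(1-\gamma/\Lambda)^{k-\log N}+h^{-2}N^{-ch}+e^{-1/h}\Big].$$

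The proof is in Appendix B.3. Together, the two theorems determine the worst-case particle number.

**Corollary 1.** *Fix $\gamma\in(0,1/8]$ and $\Lambda\ge\Lambda_0$, and put $\varepsilon_0=c_1/20$. Let $N_\star(h)$ be the least $N_0$ such that*
$$\limsup_{k\to\infty}\mathbb E|\theta_k-\theta_\star|^2\le\varepsilon_0$$
*for all $N\ge N_0$ and all instances of the setting of Theorem 2, in any parameter dimension. For all sufficiently small $h$,*
$$\frac{c\gamma}h\le\log N_\star(h)\le\frac Ch\log\frac1h.$$

*Proof.* For $m=\lfloor c_1\gamma/h\rfloor$ and $N=\lfloor e^{c_2m}\rfloor$, Theorem 1 makes the limit superior at least $c_1/14$. For $\log N\ge3\log(1/h)/(ch)$, Theorem 2 makes it $O(h)$. ∎

## 4 A hard latent variable model

The parameter has two blocks, $u$ and $v$. The block $u$ continually records a faint histogram of the particles. Each possible histogram owns a direction of $v$, and receives a tiny push in that direction when it occurs. The direction is unstable as long as the particles stay close to the recorded positions, which lasts for order $1/h$ iterations. This is enough to amplify the push from $e^{-O(m)}$ to constant size. The posterior gives the recorded region exponentially small mass, so the instability is invisible in $V$.

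Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[4,\infty)$ and $|t\chi'(t)|\le1$. Such a function exists because $\log4>1$. Let $\mathcal N$ be the standard Gaussian law on $\mathbb R^m$, and let $R$ be a large absolute constant, chosen later.

**Histogram.** Let $\mathcal G$ be the set of $z\in(\frac1{20}\mathbb Z)^m$ with $|z|\le(R+1)\sqrt m$. A volume comparison gives $2^m\le J:=|\mathcal G|\le e^{C_Rm}$.

Taking products of a fixed one-dimensional smooth partition of unity gives functions $\omega_z\ge0$ supported in $\{|x-z|^2\le m/400\}$. They satisfy $\sum_{z\in\mathcal G}\omega_z\le1$, with equality when $|x|\le R\sqrt m$. The map $\omega=(\omega_z)_{z\in\mathcal G}$ has first and second derivatives of norm $O(m)$. Put $\bar\omega=\mathcal N(\omega)$ and
$$a=e^{-m},\qquad \sigma=ae^{-m}/J,\qquad b=\sigma^3/J^5,\qquad \delta=\gamma b\,e^{-m-3\gamma T}.$$

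**Cubes.** Consider the $J+1$ cubic grids in $\mathbb R^J$ of side $\sigma$, shifted by $l\sigma(1,\dots,1)/(J+1)$ for $l=0,\dots,J$. A given coordinate of $u$ is closer than $\sigma/(2J+2)$ to the grid hyperplanes for at most one shift. So every $u$ lies in some cube at distance at least $\sigma/(2J+2)$ from its faces.

For each open cube $S$ that meets the unit ball, take a product bump function $B_S$ with values in $[0,1]$. We choose it supported in $S$ and equal to $1$ at all such interior points. Its first two derivatives are $O(J^3/\sigma^2)$.

If $u^S$ is the centre of $S$, define
$$\mu^S=(u^S/a+\bar\omega)_+,\qquad p_S(x)=\sum_{z\in\mathcal G}\mu^S_z\,e^{-|x-z|^2/2},\qquad q_S(x)=\chi\Big(-\frac{32}m\log p_S(x)\Big).$$
Thus $q_S=1$ where $p_S\ge e^{-m/32}$, and $q_S=0$ where $p_S\le e^{-m/8}$. Let $\mathcal S$ be the set of cubes with $\sum_z\mu^S_z\le2$ and $q_S\not\equiv0$.

**Registers.** We have $\log|\mathcal S|=O(J\log(1/\sigma))$. Random sign vectors and Hoeffding's inequality therefore give unit vectors $(e_S)_{S\in\mathcal S}$ in $\mathbb R^D$, with $D\le e^{C_Rm}$, at pairwise distance at least $1$. Set
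$$A(t)=t^2\big(1-\chi(4t/\delta)\big),\qquad H_S(r)=A(|r|)\,\chi\big(8\,\big|r/|r|-e_S\big|\big)\quad(r\in\mathbb R^D).$$
The function $A$ is nondecreasing, vanishes near $0$, and equals $t^2$ for $t\ge\delta$. The block $v=(v_1,\dots,v_M)$ consists of $M$ registers in $\mathbb R^D$. An *assignment* $\iota:\mathcal S\to\{1,\dots,M\}$ allocates a register to each cube.

**The model.** Let $F=F_1+F_2+F_3$, where
$$\begin{aligned}
F_1&=-a\,\chi(|u|)\,\langle u,\omega(x)-\bar\omega\rangle,\\
F_2&=-b\sum_{S\in\mathcal S}B_S(u)\tanh\langle v_{\iota(S)},e_S\rangle,\\
F_3&=-\chi(|v|)\sum_{S\in\mathcal S}H_S(v_{\iota(S)})\,q_S(x).
\end{aligned}$$
Writing $\theta=\varepsilon(u,v)$, take
$$U(\theta,x)=\tfrac12|\theta|^2+\tfrac12|x|^2+\varepsilon^2F(u,v,x)+\text{const}.\tag{5}$$
This is the potential of the model with prior $x\sim\mathcal N$ and a binary observation $y=1$ of conditional probability $\exp(-1-|\theta|^2/2-\varepsilon^2F)$.

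## 5 Conclusions

Jarzynski weights are exact along a prescribed parameter path, but they do not prevent the optimiser from fitting its own particles. With $\gamma$ fixed and no restriction on $d_\theta$, even a constant accuracy can require $h$ to be at least of order $\gamma/\log N$. Neither resampling nor a longer run removes this requirement.

**Limitations and future work.** The model is adversarial, and its parameter dimension exceeds $N$. It says nothing about models with few parameters. The lower bound concerns gradient descent with a constant step-size, and we do not treat adaptive optimisers. The upper bound needs multinomial resampling at every step and $d_x\le1/h$. We leave open the factor $\log(1/h)$, the sharp dependence on $\gamma$, and the optimal rate in $N$ above the threshold.

## Appendix A. Discussion and comparisons

### A.1 Comparison with particle error bounds

The variance calculation in Proposition 2 of Cuin et al. (2025) treats $\theta_k$ as deterministic and the weighted particles as independent. That is valid for a prescribed path without resampling, but not for (2).

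Theorem 1 is consistent with the limit theorems of Beskos et al. (2016), which fix the model and the number of steps as $N\to\infty$. It is also consistent with the finite-particle bound of Zhang and Akyildiz (2026), which concerns unweighted particles under a joint monotonicity condition.

The exponential cost found by Bickel et al. (2008) is due to weight collapse, and tempering avoids it for product targets (Beskos et al., 2014). In our model the one-step log-weights have mean size $O(hm)$, by (9) and Lemma 2 below. The cost comes instead from the feedback.

### A.2 Origin of the techniques

Packing exponentially many bad directions into a space of modest dimension is due to Feldman (2016). Storing a sample in the iterate, decoding it, and using several orthogonal registers follow Schliserman et al. (2024). Their sample is fixed and their losses are convex. Here the record must be rewritten and amplified indefinitely, with bounded Hessians, while the sample diffuses and undergoes selection.

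In the upper bound, the stepwise comparison with a mean-field flow is standard (Del Moral, 2004). The forgetting estimate is a discrete relative of the inequalities of Hamilton (1993) and Wang (1997).

## Appendix B. Theoretical results

### B.1 Estimates under selection

In this subsection $|\theta_0-\theta_\star|\le1$, the constants $c,C$ depend only on $\Lambda$, and $h$ is smaller than a constant depending only on $\Lambda$. By A2,
$$|\theta_{k+1}-\theta_\star|\le(1-\gamma/\Lambda)|\theta_k-\theta_\star|+\gamma\,|\eta_k(s(\theta_k,\cdot))|.\tag{6}$$
By A3, all iterates therefore lie in $\mathfrak B=\{|\theta-\theta_\star|\le\Lambda^2\}$.

Translate $x$ so that $\nabla_xU(\theta_\star,0)=0$, and put $\lambda=1/(32\Lambda)$. For $\theta\in\mathfrak B$, A1 shows that $\mathsf M_\theta(x)=x-h\nabla_xU(\theta,x)$ is $(1-h/\Lambda)$-Lipschitz, and that
$$|\nabla_xU(\theta,x)|\le C(1+|x|),\qquad|\mathsf M_\theta(x)|^2\le(1-h/\Lambda)|x|^2+Ch,\qquad\pi_\theta(e^{\lambda|x|^2})\le e^{Cd_x}.\tag{7}$$
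The last bound follows from $\pi_\theta(x)\le(\Lambda/2\pi)^{d_x/2}e^{-|x-x_\theta|^2/(2\Lambda)}$, where the mode satisfies $|x_\theta|\le C$.

For $\alpha\in[0,1]$, $B\ge0$ with $(B+2)h\le1/4$, and $r\in\mathbb R^{d_x}$, completing the square gives
$$\mathbb E\exp\big(Bh|\xi|^2+\alpha|r+\sqrt{2h}\,\xi|^2\big)\le\exp\big(\alpha(1+8\alpha h)|r|^2+2(B+2)hd_x\big).\tag{8}$$

**Lemma 1.** *Let $\theta,\theta'\in\mathfrak B$, $\vartheta=|\theta'-\theta|$, $G=\sup|s|$ and $x'=\mathsf M_\theta(x)+\sqrt{2h}\,\xi$. Then*
$$|\Delta|\le C\big(G\vartheta+\vartheta^2+h^2+h|\xi|^2+h^2|x|^2\big).$$

*Proof.* With $P''=\nabla_xU(\theta',x)$,
$$\begin{aligned}
\Delta={}&[W(\theta,x)-W(\theta',x)]+\big[W(\theta',x)-W(\theta',x')+\tfrac12(x'-x)\cdot(P''+P')\big]\\
&+\tfrac12(x'-x)\cdot(P-P'')+\tfrac h4(P-P')\cdot(P+P').
\end{aligned}$$
The first term is at most $G\vartheta$ in absolute value. By A1, the others are at most $C(\vartheta^2+|x'-x|^2+h^2|P|^2)$. Finally, use $|x'-x|^2\le2h^2|P|^2+4h|\xi|^2$ and (7). ∎

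In both applications, Lemma 1 will show that every increment of the run satisfies
$$|\Delta|\le Ch\big(n+|\xi|^2+h|x|^2\big)\tag{9}$$
for some $n\ge d_x$. The next two lemmas assume (9) and allow any unbiased resampling rule.

**Lemma 2.** *Let $\Phi_k=\eta_k(e^{\lambda|x|^2})$ and $\Phi_k^-=\eta_k^-(e^{\lambda|x|^2})$. Then $\mathbb E\sqrt{\Phi_k}$ and $\mathbb E\sqrt{\Phi_k^-}$ are at most $e^{Cn}$ for all $k$. In particular, $\mathbb E\log\Phi_k\le Cn$ and $\mathbb E\,\eta_k(|x|^2)\le Cn$.*

*Proof.* For one particle at $x$, (7)–(9) give
$$\mathbb E\,e^{\Delta+\lambda|x'|^2}\le e^{\lambda(1-h/(2\Lambda))|x|^2+Chn},\qquad\mathbb E\,e^{-\Delta}\le e^{Ch^2|x|^2+Chn}.\tag{10}$$
Since $(\sum_iw^ie^{\Delta^i})^{-1}\le\sum_iw^ie^{-\Delta^i}$, we have
$$\Phi_{k+1}^-\le\Big(\sum_iw_k^ie^{\Delta^i+\lambda|X^i_{k+1}|^2}\Big)\Big(\sum_iw_k^ie^{-\Delta^i}\Big).$$
Let $\mathcal F_k$ be the history up to $\eta_k$. It determines $\theta_{k+1}$. The Cauchy–Schwarz and Jensen inequalities yield
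$$\mathbb E\Big[\sqrt{\Phi_{k+1}^-}\,\Big|\,\mathcal F_k\Big]\le e^{Chn}\big(\sqrt{\Phi_k}\big)^{1-h/(2\Lambda)+Ch^2}\le e^{Chn}\big(\sqrt{\Phi_k}\big)^{1-h/(4\Lambda)}.$$
Unbiased resampling cannot increase the expectation of a concave function of $\Phi^-_{k+1}$. Hence
$$\log\mathbb E\sqrt{\Phi_{k+1}}\le Chn+\big(1-h/(4\Lambda)\big)\log\mathbb E\sqrt{\Phi_k}.$$
Iterating from the bound on $\pi_{\theta_0}$ in (7) proves the first claim. The others follow from Jensen's inequality. ∎

Fix a time $k_0$. Mark each later particle with the position $\bar x$ and the normalised weight $\bar w$ of its ancestor in $\eta_{k_0}$. We regard $\eta_k$ as a measure on marked particles.

**Lemma 3.** *If $h\tau\le c$, then for $k_0\le k\le k_0+\tau$,*
$$\mathbb E\,\eta_k\big(|x-\bar x|^2+\log(1/\bar w)\big)\le Ch\tau n+\log N.$$

*Proof.* We have $|x-\bar x-hP|^2\le(1+h)|x-\bar x|^2+2h|P|^2$. By (7)–(9), there is a constant $C_1$ such that, for all $\alpha\in[0,1]$,
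$$\mathbb E\,e^{\Delta+\alpha|x'-\bar x|^2}\le\exp\big(\alpha|x-\bar x|^2+C_1h(n+|x-\bar x|^2+|\bar x|^2)\big).$$
Choose $c$ so that $C_1h\tau\le\lambda/2$. For $0\le l\le\tau$, set
$$\Theta_l=(1-C_1hl)|x-\bar x|^2+C_1h(\tau-l)|\bar x|^2+\tfrac12\log(1/\bar w).$$
One Langevin step then satisfies $\mathbb E\,e^{\Delta+\Theta_{l+1}(x')}\le e^{\Theta_l(x)+C_1hn}$.

For the normalising factor, Jensen's inequality gives $-\log\sum_iw^ie^{\Delta^i}\le\sum_iw^i|\Delta^i|$. The expectation of the right-hand side is at most $Chn$, by (9) and Lemma 2. Concavity of the logarithm, used for both propagation and resampling, now gives
$$\mathbb E\log\eta_{k_0+l+1}(e^{\Theta_{l+1}})\le\mathbb E\log\eta_{k_0+l}(e^{\Theta_l})+Chn.$$

At time $k_0$ we have $x=\bar x$ and $\eta_{k_0}(1/\bar w)=N$. Cauchy–Schwarz gives $\eta_{k_0}(e^{\Theta_0})\le\Phi_{k_0}^{C_1h\tau/\lambda}\sqrt N$. Therefore
$$\mathbb E\log\eta_{k_0+l}(e^{\Theta_l})\le Ch\tau n+\tfrac12\log N.$$
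The claim follows because $\log\eta(e^{\Theta_l})\ge\eta(\Theta_l)\ge\frac12\eta(|x-\bar x|^2+\log(1/\bar w))$. ∎

### B.2 Proof of Theorem 1

The derivative bounds in Step 1 do not depend on $R$, $\delta$ or $\iota$. We then choose $R,c_0,c_2$ in Step 3, and finally take $c_1$ small and $m_0$ large.

**Step 1: regularity of the model.** Let $S\in\mathcal S$ and $\ell=-\log p_S$. At a point $x$, let $\nu$ be the probability vector proportional to $\mu^S_ze^{-|x-z|^2/2}$. Then
$$\nabla\ell=\sum_z\nu_z(x-z),\qquad\nabla^2\ell=I-\operatorname{Cov}_\nu(z).$$
If $\ell(x)\le m/8$, then $\sum_z\nu_ze^{|x-z|^2/2}\le2e^{m/8}$, so Jensen's inequality gives $\sum_z\nu_z|x-z|^2\le m$. Hence $|\nabla q_S|$ and $\|\nabla^2q_S\|$ are bounded by an absolute constant. Also $\mathcal N(p_S)\le2\cdot2^{-m/2}$, so Markov's inequality gives
$$\mathcal N(q_S)\le2\cdot2^{-m/2}e^{m/8}\le2e^{-m/5}.\tag{11}$$

The derivatives of $F_1$ up to order two are $O(me^{-m})$. Each $u$ lies in at most $J+1$ cubes, so those of $F_2$ are $O(bJ^4/\sigma^2)$, and hence at most $\sigma$.

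For $F_3$, note that
$$0\le H_S(r)\le|r|^2,\qquad|\nabla H_S(r)|\le C|r|,\qquad\|\nabla^2H_S\|\le C.$$
The open cones $\{|r/|r|-e_S|<1/2\}$ are disjoint, so at most one cube is active in each register. Thus $\mathsf H=\sum_SH_S(v_{\iota(S)})q_S(x)$ has a block-diagonal Hessian in $v$, of norm at most $C$. Summing over registers bounds $\mathsf H$, $\nabla_x\mathsf H$ and $\nabla_x^2\mathsf H$ by $C|v|^2$. It bounds $\nabla_v\mathsf H$ and $\nabla_x\nabla_v\mathsf H$ by $C|v|$. Since $\chi(|v|)=0$ for $|v|\ge4$, there is an absolute constant $C_0$ with
$$|F|,\ |\nabla F|,\ \|\nabla^2F\|\le C_0.$$

As $\varepsilon^2\le c_1$, this proves A1, the bound on $\nabla_x^2U$, and $|s|\le2C_0\varepsilon$. It also gives $\pi_\theta\le2\mathcal N$. Differentiating (1),
$$\nabla^2V=I+\pi_\theta(\nabla^2_{(u,v)}F)-\varepsilon^2\operatorname{Cov}_{\pi_\theta}(\nabla_{(u,v)}F).$$
The term $F_3$ is linear in the $q_S$. Averaging its Hessian therefore replaces each $q_S(x)$ by $\pi_\theta(q_S)\le4e^{-m/5}$, by (11). So $\|\nabla^2V-I\|\le C(e^{-m/5}+\varepsilon^2)\le0.1$.

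Next we show that $\theta_\star=0$. Suppose that the closure of a cube $S$ contains $0$. Then $\mu^S\le\bar\omega+\sigma/a$ coordinatewise. For $X\sim\mathcal N$, the inequality $|x-z|^2\ge|x-X|^2/2-|X-z|^2$ gives
$$p_S(x)\le e^{m/800}\,\mathbb E\,e^{-|x-X|^2/4}+J\sigma/a\le e^{m/800}(3/2)^{-m/2}+e^{-m}<e^{-m/8}.$$
Hence $S\notin\mathcal S$. It follows that $F_2$ vanishes near $u=0$, while $F_3$ vanishes near $v=0$. Since $F_1=0$ at $u=0$, we get $\pi_0=\mathcal N$. The gradient of $F_1$ at $u=0$ has mean zero under $\mathcal N$. Thus $\nabla V(0)=0$, which completes part 1.

**Step 2: the recursions.** Take $\iota$ injective until Step 5. By (5),
$$(u,v)_{k+1}=(1-\gamma)(u,v)_k-\gamma\,\eta_k(\nabla_{(u,v)}F).$$
So $|(u,v)_k|\le C_0$ and $|\theta_{k+1}-\theta_k|\le2C_0\gamma\varepsilon$. Since $\gamma\varepsilon^2=hm$, Lemma 1 gives (9) with $n=m$ and an absolute constant.

By induction, $|u_k|\le2a+\sigma<1$. Put $\mu_k=u_k/a+\bar\omega$. Then
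$$\mu_{k+1}=(1-\gamma)\mu_k+\gamma\,\eta_k(\omega)-(\gamma/a)\nabla_uF_2.$$
Let $\mu_k^\circ$ solve this recursion without its last term, with $\mu_0^\circ=\bar\omega$. It is nonnegative and has total mass at most $1$. Coordinatewise,
$$|\mu_k-\mu_k^\circ|\le\sigma/a,\qquad\mu_{k+1}^\circ\ge\gamma\,\eta_k(\omega).\tag{12}$$

Again by induction, register $\iota(S)$ equals $t_{S,k}e_S$ with $t_{S,k}\ge0$. Indeed, the angular factor of $H_S$ is constant near this ray. Dropping the index $S$, the update is
$$t_{k+1}=(1-\gamma)t_k+\gamma\chi(|v_k|)A'(t_k)\eta_k(q_S)+\gamma\chi'(|v_k|)\frac{t_k}{|v_k|}\eta_k(\mathsf H)+\gamma bB_S(u_k)\operatorname{sech}^2t_k.$$
The third term is zero if $|v_k|\le1$. It is always at least $-\gamma t_k$, because $0\le\mathsf H\le|v|^2$ and $|t\chi'(t)|\le1$. Since $\operatorname{sech}^2C_0\ge e^{-m}$, we obtain
$$t_{k+1}\ge(1-2\gamma)t_k+\gamma be^{-m}B_S(u_k),\tag{13}$$
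and
$$t_{k+1}\ge\big(1-\gamma+2\gamma\,\eta_k(q_S)\big)t_k\qquad\text{if }|v_k|\le1\text{ and }t_k\ge\delta.\tag{14}$$

**Step 3: the recorded region keeps the particles.** Fix $k\ge2$ and put $k_0=k-2$. Choose, by a fixed rule, a cube $S$ with $B_S(u_{k_0+1})=1$. By (12), the $\ell^1$ distance between $\mu^S$ and $\mu^\circ_{k_0+1}$ is at most $2J\sigma/a=2e^{-m}$. In particular, $\mu^S$ has mass at most $2$.

Consider a particle of $\eta_{k_0}$ with weight $\bar w$ and position $|\bar x|\le R\sqrt m$. Using (12) and $|x-z|^2/2\le|x-\bar x|^2+|\bar x-z|^2$,
$$p_S(x)\ge\gamma\bar w\exp\big(-|x-\bar x|^2-m/400\big)-2e^{-m}.$$
Take $c_2\le1/200$, and note that $\frac1{50}+\frac1{400}+\frac1{200}<\frac1{32}$. It follows that $q_S(x)=1$ whenever
$$|\bar x|\le R\sqrt m\qquad\text{and}\qquad|x-\bar x|^2+\log(1/\bar w)\le m/50.$$

Apply Lemma 3 with $\tau=T+1$, for which $h\tau\le2c_0$ once $c_1$ is small. Use Lemma 2 and $|\bar x|^2\le2|x|^2+2|x-\bar x|^2$ to control $\bar x$. For $k\le l\le k+T-1$, Markov's inequality gives
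$$\mathbb E\big[1-\eta_l(q_S)\big]\le50(Cc_0+c_2)+C/R^2\le\tfrac1{10},\tag{15}$$
where we choose $R$ large and $c_0,c_2$ small. The implication defining the good marks holds pathwise, so no independence between $S$ and the particles is needed.

**Step 4: amplification.** Suppose first that $S\in\mathcal S$. By (13), $t_{S,k}\ge\gamma be^{-m}$. Since $\log(1-2\gamma)\ge-8\gamma/3$, the choice of $\delta$ ensures $t_{S,l}\ge\delta$ for $k\le l\le k+T$.

For $q\in[0,1]$ and $\gamma\le1/8$, concavity gives
$$\log(1-\gamma+2\gamma q)\ge q\log(1+\gamma)+(1-q)\log(1-\gamma)\ge\gamma\big(0.9-2.1(1-q)\big).$$
Use (14) when $|v_l|\le1$ and (13) otherwise. In both cases,
$$\log\frac{t_{S,l+1}}{t_{S,l}}\ge\gamma\Big(0.9-2.1\big(1-\eta_l(q_S)\big)-3.6\cdot\mathbf 1\{|v_l|>1\}\Big).$$

Sum over $k\le l\le k+T-1$. The left-hand side is at most $\log\big(C_0e^m/(\gamma b)\big)\le C_R'm$. As $\gamma T\ge c_0m/c_1$, this is at most $0.1\gamma T$ for small $c_1$. Hence
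$$\frac{3.6}T\sum_l\mathbf 1\{|v_l|>1\}\ge0.8-\frac{2.1}T\sum_l\big(1-\eta_l(q_S)\big).\tag{16}$$
If $S\notin\mathcal S$, then $q_S\equiv0$ and (16) holds trivially.

Take expectations and use (15). Since $|v_l|>1$ implies $|\theta_l-\theta_\star|>\varepsilon$, the left-hand side of (4) is at least $0.59/3.6>0.16$. This proves part 2.

**Step 5: reducing the dimension.** Fix $N$, the resampling rule and $K$. Call the run with an injective assignment the reference run. Let $\mathcal S_K$ be the set of cubes in $\mathcal S$ that contain some $u_l$ of this run with $l\le K$. Then $|\mathcal S_K|\le(J+1)(K+1)$.

Take $M=50(J+1)^2(K+1)^2$. A uniformly random assignment, independent of the reference run, fails to be injective on $\mathcal S_K$ with probability at most $1/100$. By Fubini's theorem, some fixed assignment $\iota$ has this property.

Drive the model with assignment $\iota$ by the same randomness as the reference run. On the event that $\iota$ is injective on $\mathcal S_K$, the two runs have the same $u_l$, $t_{S,l}$, positions and weights up to time $K$. To see this, argue by induction on $l$. Register $\iota(S)$ holds $t_{S,l}e_S$ for $S\in\mathcal S_K$, and all other registers are zero. For $S\notin\mathcal S_K$, the function $B_S$ vanishes near $u_l$, and $H_S$ vanishes near the content of its register. Such cubes contribute to neither the potential nor its gradient.

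The left-hand side of (4) is therefore at least $0.15>1/7$ whenever $k+T-1\le K$. Step 1 applies to every assignment, and $d_\theta=J+MD\le K^2e^{Cm}$. ∎

### B.3 Proof of Theorem 2

Put $n=1/h$. By Lemma 1, (9) holds for all $\theta,\theta'\in\mathfrak B$. We compare the algorithm with its mean-field flow over the last $\tau\ge1$ steps. The discrepancy grows by a constant factor per step, while the flow forgets its initial cloud at rate $h$.

Fix $k\ge\tau$ and put $j=k-\tau$. Starting from $(\tilde\theta_j,\tilde\eta_j)=(\theta_j,\eta_j)$, define the $\mathcal F_j$-measurable flow
$$\tilde\theta_{l+1}=\tilde\theta_l-\gamma\,\tilde\eta_l\big(\nabla_\theta U(\tilde\theta_l,\cdot)\big),\qquad\tilde\eta_{l+1}(\varphi)=\frac{\tilde\eta_l(\tilde{\mathsf Q}_l\varphi)}{\tilde\eta_l(\tilde{\mathsf Q}_l1)},$$
where $\tilde{\mathsf Q}_l=\mathsf Q_{\tilde\theta_l,\tilde\theta_{l+1}}$. Its parameters stay in $\mathfrak B$, as in (6).

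By Lemma 2, the event $\Omega=\{\Phi_j\le e^{C_2/h}\}$ has probability at least $1-e^{-1/h}$ for a suitable $C_2$. By (10), the quantity $\tilde\Phi_l=\tilde\eta_l(e^{\lambda|x|^2})$ satisfies $\tilde\Phi_{l+1}\le e^C\tilde\Phi_l^{\,1-h/(4\Lambda)}$. So $\tilde\Phi_l\le e^{C/h}$ on $\Omega$ for all $l\ge j$.

**Step 1: one-step bounds.** Let $\mathcal D=1+h|\xi|^2+h^2|x|^2$, so that $|\Delta|\le C\mathcal D$. Differentiating the right-hand side of (3) gives
$$|\nabla_{(\theta,\theta')}\log\mathsf Q_{\theta,\theta'}(x,x')|\le2\Lambda+\tfrac\Lambda2|x-x'+hP'|\le C\mathcal D.$$

Let $\psi(x)=e^{\kappa h|x|^2}$, with $\kappa$ a large constant. Apply (8) with $\alpha=2\kappa h$. The contraction in (7) contributes $-2\kappa h^2|x|^2/\Lambda$ to the exponent, which absorbs the terms $Ch^2|x|^2$. Hence
$$\mathbb E\big[\mathcal D^2e^{2\Delta}\psi(x')^2\big]\le C\psi(x)^2.\tag{17}$$
For scalar or vector $\varphi$ with $|\varphi|\le\psi$, this gives $|\mathsf Q_{\theta,\theta'}\varphi|\le C\psi$. Integrating along a segment in $\mathfrak B\times\mathfrak B$, it also gives
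$$|\mathsf Q_{\theta,\theta'}\varphi-\mathsf Q_{\tilde\theta,\tilde\theta'}\varphi|\le C\big(|\theta-\tilde\theta|+|\theta'-\tilde\theta'|\big)\psi.\tag{18}$$

By Jensen's inequality, on $\Omega$ we have $\tilde\eta_l(\psi)\le C$ and $\tilde\eta_l(\tilde{\mathsf Q}_l1)\ge c$. Likewise, Lemma 2 gives $\mathbb E\sqrt{\eta_l(\psi^2)}\le C$ and $\mathbb E\sqrt{\eta_l^-(\psi^2)}\le C$.

**Step 2: comparison with the flow.** Write $[Z]=\mathbb E[\mathbf 1_\Omega\min(1,|Z|)]$, and define
$$\mathcal E_l=[\theta_l-\tilde\theta_l]+\sup_\varphi\,[\eta_l(\varphi)-\tilde\eta_l(\varphi)].$$
The supremum is over $\mathcal F_j$-measurable functions with values in $\mathbb R$ or $\mathbb R^{d_\theta}$ and $|\varphi|\le\psi$. Then $\mathcal E_j=0$. Since $s$ is bounded and Lipschitz in $\theta$, we have $[\theta_{l+1}-\tilde\theta_{l+1}]\le C\mathcal E_l$.

Let $\mathsf Q_l=\mathsf Q_{\theta_l,\theta_{l+1}}$. Let $\zeta(\varphi)=N^{-1}\sum_ie^{\Delta^i}\varphi(X^i_{l+1})$, evaluated before resampling. We decompose
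$$\zeta(\varphi)-\tilde\eta_l(\tilde{\mathsf Q}_l\varphi)=\big\{\zeta(\varphi)-\eta_l(\mathsf Q_l\varphi)\big\}+\eta_l\big(\mathsf Q_l\varphi-\tilde{\mathsf Q}_l\varphi\big)+(\eta_l-\tilde\eta_l)(\tilde{\mathsf Q}_l\varphi),$$
and bound the three terms in turn.

- Given $\mathcal F_l$, the first term is an average of independent centred variables. By (17), its conditional mean square is at most $C\eta_l(\psi^2)/N$. It contributes $C/\sqrt N$.
- For the second term, use (18). On $\Omega$, we have $\eta_l(\psi)\le C+1$ unless $|(\eta_l-\tilde\eta_l)(\psi)|>1$. It contributes $C\mathcal E_l$.
- The third term contributes $C\mathcal E_l$, because $\tilde{\mathsf Q}_l\varphi/C$ is an admissible test function.

Now $\eta^-_{l+1}(\varphi)=\zeta(\varphi)/\zeta(1)$. On $\Omega$, the corresponding mean-field numerator is at most $C$ and the denominator is at least $c$. So the same bound holds for the ratio, up to a constant. Multinomial resampling adds at most $\mathbb E\sqrt{\eta_{l+1}^-(\psi^2)/N}\le C/\sqrt N$. Therefore $\mathcal E_{l+1}\le C\mathcal E_l+C/\sqrt N$, and
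$$\mathcal E_k\le C^\tau/\sqrt N.\tag{19}$$

**Step 3: forgetting.** Work on $\Omega$. By (3), for $l>j$ we can write $\tilde\eta_l\propto\rho_l\,\pi_{\tilde\theta_l}$, where $\rho_{l+1}=\mathsf K_{\tilde\theta_{l+1}}\rho_l$ and
$$\rho_{j+1}(x)=\mathbb E\exp\big(-|X_j^I-\mathsf M_{\tilde\theta_{j+1}}(x)|^2/(4h)\big).$$
Here the expectation is over an index $I$ drawn with probability proportional to $1/\pi_{\theta_j}(X_j^I)$.

Let $Y(x)$ be the result of Langevin steps from $x$ with parameters $\tilde\theta_k,\dots,\tilde\theta_{j+2}$, using the same noise for all $x$. Then
$$\rho_k(x)=\mathbb E\,e^{-Z(x)^2},\qquad Z(x)=\frac{|X_j^I-\mathsf M_{\tilde\theta_{j+1}}(Y(x))|}{2\sqrt h}.$$
The random function $Z$ is Lipschitz with constant $L=e^{-h\tau/\Lambda}/(2\sqrt h)$.

We claim that $g=\sqrt{-\log\rho_k}$ is also $L$-Lipschitz. Let $t=L|x-x'|$ and $p>1$. The inequality $(Z+t)^2\le pZ^2+pt^2/(p-1)$ and Jensen's inequality give
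$$g(x')^2\le p\,g(x)^2+\frac p{p-1}t^2.$$
The infimum over $p$ of the right-hand side is $(g(x)+t)^2$, which proves the claim.

The weights in $\eta_j$ are equal, so $\max_i|X_j^i|^2\le C(1/h+\log N)$ on $\Omega$. By (7), $\mathbb E|Y(0)|^2\le Cd_x$. Hence
$$g(0)^2\le\mathbb E\,Z(0)^2\le B^2:=Ch^{-2}(1+h\log N).$$
It follows that
$$1-2LB|x|-L^2|x|^2\le\frac{\rho_k(x)}{\rho_k(0)}\le e^{2LB|x|}.$$

By (7) and Jensen's inequality, $\pi_\theta(e^{t|x|})\le e^{Ct\sqrt{d_x}}$ for $0\le t\le1$. If $LB\sqrt{d_x}$ is smaller than a suitable constant, we obtain
$$\pi_{\tilde\theta_k}\big(|\rho_k/\rho_k(0)-1|\big)\le CLB\sqrt{d_x}\le\tfrac12.$$
The score has posterior mean zero and is bounded by $\Lambda$. Therefore
$$|\tilde\eta_k(s(\tilde\theta_k,\cdot))|\le CLB\sqrt{d_x}\le Ch^{-2}\sqrt{1+h\log N}\;e^{-h\tau/\Lambda}.\tag{20}$$
If $LB\sqrt{d_x}$ exceeds that constant, (20) follows directly from A3.

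**Step 4: conclusion.** Choose $\tau=\lfloor c'\log N\rfloor$, with $c'\le1$ so small that $C^\tau\le N^{1/4}$ in (19). If $\tau=0$, then $N$ is bounded and the theorem follows from $\theta_k\in\mathfrak B$. Otherwise, (19), (20) and $\mathbb P(\Omega^c)\le e^{-1/h}$ give, for every $k\ge\tau$,
$$\mathbb E\,|\eta_k(s(\theta_k,\cdot))|\le C\big(h^{-2}N^{-ch}+e^{-1/h}\big).$$
Take expectations in (6), iterate from time $\tau$, and use $|\theta_k-\theta_\star|^2\le\Lambda^2|\theta_k-\theta_\star|$. This gives the stated bound. ∎
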